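# Exactly Learnable Approximation Classes without Small Uniform Training Sets

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $Q$ be a known set of characters of a finite Abelian group, and consider the class of all Boolean functions within $\epsilon$, in the sup norm, of the complex span of $Q$. Sitharam and Straney asked whether such classes have small *uniform* training sets, that is, sets of queries that do not depend on the target. We show that efficient exact learnability does not guarantee one. For every fixed $\epsilon>0$ below an absolute constant there are transversals $Q$, over groups of exponent 6, whose class is exactly learnable with $O(|Q|^{1/3}\log|Q|)$ adaptive membership queries, while every uniform training set for exact learning has $2^{\Omega(|Q|^{1/3})}$ points.

For small $\epsilon$, hypothesis error $\delta\le\epsilon^2$ and $|Q|$ sufficiently large, the same examples show that the worst-case size of a uniform training set is $|Q|\epsilon^2/\delta$, up to powers of $\log(1/\delta)$. For fixed $\epsilon$, a second construction narrows the gap to $(\log(1/\delta))^{o(1)}$ and separates deterministic from randomized learners.

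AMS Classification: 68Q32, 20K01, 43A46

Keywords: Finite Abelian groups, Boolean functions, membership queries, uniform training sets, adaptivity

## 1. Introduction

Sitharam and Straney [17] study deterministic learning of Boolean functions that are approximable by few characters. All of their learners for a known set of characters ask the same queries whatever the target. They single out the availability of such a uniform training set as a basic question, and observe that it had not been examined for exact learning in Angluin's query model [1].

This paper shows that for their sup norm classes, insisting on a uniform training set can raise the number of queries exponentially. It also determines, up to logarithmic factors and in a wide range of parameters, how far their tradeoff between training set size and hypothesis error can be improved.

### 1.1. Background

Write $C_\epsilon^{G,Q,\infty}$ for the class of Boolean functions on $G$ that lie within $\epsilon$ of the span of $Q$ in the sup norm. When $Q$ is a transversal of a subgroup, [17, Corollary 2] gives a uniform training set of size $|Q|$ with hypothesis error $O(|Q|\epsilon^2)$. The same paper rules out small uniform training sets for certain 2-norm classes [17, Lemma 2]. That argument also defeats adaptive learners, since it can be applied to the queries asked on the constant function.

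Later work on sampling improved the positive result. By theorems of Krieg, Pozharska, Ullrich and Ullrich [11, Theorems 3 and 17], which build on [2], $O(|Q|)$ fixed points give hypothesis error $O(\epsilon^2)$ for every $Q$. They give exact learning when $|Q|\epsilon^2$ is below an absolute constant.

The exponential lower bounds known to us do not distinguish uniform from adaptive queries. Kashin, Konyagin and Temlyakov [9] show that discretizing the sup norm on a span of characters may need exponentially many points. However, the neighborhood of a linear space is convex and symmetric, and on such sets deterministic adaptivity reduces the error by a factor of at most two (see [10]). In the Boolean setting, taking $Q$ to be a small-bias set [15] puts all indicators of single points into the class. This too defeats every learner, adaptive or not.

For a concept class chosen freely, an exponential gap is easy: thresholds on a line are learned by binary search. For other classes, such as juntas, adaptivity helps little [6]. An approximation class cannot be chosen freely, because it contains *every* Boolean function near a translation invariant space. If two members differ on very few points, the space approximates their difference and all its translates. The difficulty is to prevent these translates from hiding small changes anywhere in a target.

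### 1.2. Model and Questions

The learner knows $G$, $Q$ and $\epsilon$, asks membership queries, and outputs a Boolean hypothesis. Error is measured under the uniform distribution. As in the Always Approximately Correct model of [17], learners are deterministic unless stated otherwise. We consider three questions.

- If the class is exactly learnable with few queries, does it have a small uniform training set?
- How large must a uniform training set be for a prescribed error $\delta$?
- Do deterministic learners need more queries than randomized ones?

Our lower bounds hold regardless of running time. Our upper bounds count only queries, except where a running time is given.

### 1.3. Results and Their Scope

There are three sets of results.

(1) The first set consists of upper bounds for arbitrary $Q$ (Theorem 3). They follow from standard tools and serve to calibrate the examples. If $|Q|\epsilon^2\le1/121$, then $8|Q|$ fixed points suffice for exact learning. If $\epsilon\le1/8$, then $O(|Q|+|Q|\epsilon^2\delta^{-1}\log(1/\delta))$ fixed points suffice for error $\delta$.

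(2) The second set contains the main result (Theorem 4 and Corollaries 1 and 2). Let $\epsilon$ be below an absolute constant, and let $m\epsilon^2$ exceed a constant multiple of $\log^3(1/\epsilon)$. We construct a transversal $Q$ with $|Q|\le m$ whose class is exactly learnable in polynomial time with $O((m\epsilon^2)^{1/3}\log^2m)$ queries. Every uniform training set for exact learning has size
$$2^{\Omega((m\epsilon^2)^{1/3})}.$$
Thus uniform training sets, which can have linear size while $m\epsilon^2$ is a small constant, may need superpolynomial size once $m\epsilon^2/\log^3m\to\infty$, even though adaptive learning remains easy.

For $\delta\le\epsilon^2$ and $m$ sufficiently large, the construction also matches the second bound in (1) to within a factor $O(\log^4(1/\delta))$. It further yields a nearly tight tradeoff between queries and rounds (Theorem 5).

The groups here have exponent 6. The sets $Q$ are found by the probabilistic method and are not closed under conjugation. We do not obtain this separation on the Boolean cube.

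(3) The third set concerns any fixed $\epsilon\in(0,1/2)$, small $\delta$, and $m\ge\log^2(1/\delta)$ (Theorem 6). The worst-case deterministic query complexity over all $Q$ with $|Q|\le m$ lies between
$$\frac m\delta\,2^{-O(\sqrt{\log\log(1/\delta)})}\qquad\text{and}\qquad O\Big(\frac m\delta\Big).$$
This lower bound holds on the cube and against adaptive learners. Randomized learners always reach expected error $\delta$ with $O(m/(\delta\log(1/\delta)))$ queries, so derandomization has a provable cost.

### 1.4. Organization

Section 2 fixes notation and states the quoted results. Section 3 proves the upper bounds, and Section 4 gives the main construction. Section 5 treats rounds and randomization. Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Characters and transversals

Let $G$ be a finite Abelian group with character group $\widehat G$. Expectations, inner products and $\|\cdot\|_2$ refer to the uniform probability measure. The characters of $\mathbb Z_3^n$ are $\chi_q(w)=e^{2\pi i\,q\cdot w/3}$, and we identify $\chi_q$ with $q$.

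A set $Q\subseteq\widehat G$ is a *transversal* if it meets every coset of some subgroup exactly once. Equivalently, some homomorphism from $\widehat G$ to a group $\Gamma$ maps $Q$ bijectively onto $\Gamma$.

### 2.2. The classes, training sets, and quoted results

**Definition 1.** *For nonempty $Q\subseteq\widehat G$, let $D_0^{G,Q}$ be the complex span of $Q$, and let*
$$C_\epsilon^{G,Q,\infty}=\{f:G\to\{0,1\}\ :\ \|f-g\|_\infty\le\epsilon\text{ for some }g\in D_0^{G,Q}\}.$$

**Definition 2.** *A set $S\subseteq G$ is a uniform training set with error $\delta$ for a class $C$ if some rule assigns to $f|_S$, for every $f\in C$, a Boolean hypothesis that differs from $f$ on at most a $\delta$ fraction of $G$. It is exact if $\delta=0$.*

It suffices that $S$ distinguish any two members that differ on more than a $\delta$ fraction of $G$, since the rule may then output any consistent member.

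**Proposition 1.** *Let $H$ be a finite Abelian group and $Q'=Q\times\widehat H$. A function $f$ belongs to $C_\epsilon^{G\oplus H,Q',\infty}$ if and only if each row $f(\cdot,h)$ belongs to $C_\epsilon^{G,Q,\infty}$. If $Q$ is a transversal, so is $Q'$.*

Proof. The span of $Q'$ consists of the functions all of whose rows lie in the span of $Q$. If $\pi$ maps $Q$ bijectively onto $\Gamma$, then $\pi\times\mathrm{id}$ maps $Q'$ bijectively onto $\Gamma\times\widehat H$. □

**Theorem 1** ([2, Theorem 3.1]). *If vectors $v_i\in\mathbb R^d$ satisfy $\sum_iv_iv_i^T=I$, then there are weights $s_i\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum_is_iv_iv_i^T\preceq9I$.*

**Theorem 2** ([8], in the form of [3]). *Let $\mathcal A$ be a family of subsets of a finite probability space, of VC dimension at most $d$, where $d\ge1$. For $0<\delta\le1/2$, some set of $O(d\delta^{-1}\log(1/\delta))$ points meets every member of $\mathcal A$ of measure greater than $\delta$.*

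We also use Hoeffding's inequality: a sum of at most $N$ independent mean zero variables with values in $[-a,a]$ exceeds $t>0$ with probability at most $\exp(-t^2/(2Na^2))$.

## 3. Uniform Training Sets for the Class $C_\epsilon^{G,Q,\infty}$

Part (i) below is a consequence of [11] up to constants. Part (ii) adds the usual margin bound on VC dimension, and part (iii) is a volume argument.

**Theorem 3.** *Let $|Q|=m$, $C=C_\epsilon^{G,Q,\infty}$ and $0<\delta\le1/2$.*

*(i) If $m\epsilon^2\le1/121$, then $C$ has an exact uniform training set of size at most $8m$.*

*(ii) If $\epsilon\le1/8$, then $C$ has a uniform training set with error $\delta$ of size $O(m+m\epsilon^2\delta^{-1}\log(1/\delta))$.*

*(iii) For fixed $\epsilon<1/2$, we have $|C|\le2^{O(m)}$, and $C$ has a uniform training set with error $\delta$ of size $O(m/\delta)$.*

Proof. Let $V$ be the space of real functions spanned by $Q$ and its conjugates, and let $d=\dim V\le2m$. Taking real parts, every $f\in C$ has an approximant $g_f\in V$. Evaluation at $x$ is represented by a vector $v_x\in V$ with $\|v_x\|_2^2=d$.

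Apply Theorem 1 to the vectors $v_x/\sqrt{|G|}$. We obtain weights $\omega_x\ge0$, supported on a set $S_0$ of at most $8m$ points, such that
$$\|h\|_2^2\le\sum_x\omega_xh(x)^2\le9\|h\|_2^2\qquad(h\in V).$$
Summing the upper bound over an orthonormal basis gives $\sum_x\omega_x\le9$. If $f,f'\in C$ agree on $S_0$, then $h=g_f-g_{f'}$ satisfies $|h|\le2\epsilon$ on $S_0$. Hence
$$\|h\|_2\le6\epsilon.\tag{1}$$

(i) By (1), $\|f-f'\|_\infty\le2\epsilon+6\epsilon\sqrt{2m}<1$, so $f=f'$.

(ii) We may assume $m\epsilon^2>1/121$. Let $\mathcal A$ consist of the sets $\{x:f(x)=1,\ f'(x)=0\}$, for pairs $f,f'\in C$ that agree on $S_0$. The corresponding $h$ is at least $3/4$ on such a set and at most $1/4$ elsewhere.

Suppose $\mathcal A$ shatters $x_1,\dots,x_t$. By averaging, there are signs $\sigma_i$ with $\|\sum_i\sigma_iv_{x_i}\|_2^2\le td$. Let $h^+$ and $h^-$ correspond to sets that select the points with positive and negative signs, respectively. Then
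$$t/2\le\sum_i\sigma_i\big(h^+(x_i)-h^-(x_i)\big)\le12\epsilon\sqrt{td},$$
so $t=O(m\epsilon^2)$. Add to $S_0$ the set given by Theorem 2 with parameter $\delta/2$. The resulting set distinguishes any two members that differ on more than a $\delta$ fraction of $G$.

(iii) The functions $g_f$ have sup norm at most $3/2$ and mutual distances at least $1-2\epsilon$. Comparing volumes in $V$ gives $|C|\le(4/(1-2\epsilon))^{2m}$. By a union bound, $O(m/\delta)$ random points distinguish all pairs at distance greater than $\delta$ with positive probability. □

## 4. A Learnable Class with No Small Uniform Training Set

Throughout this section, $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant, and $n\ge100\ln(1/\epsilon)$ is an integer. In particular $n$ is large. Put $\eta=2\epsilon$ and $\lambda=\ln(1/\eta)$.

The intended targets hide a string $a\in\mathbb Z_3^n$. On input $(z,w)$ they output $\pm z_j$, where $j$ is the first position at which $w$ differs from $a$. Adaptive queries find $a$ one symbol at a time.

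Most of the work goes into controlling the other members of the class. Each nonconstant member turns out to be described by a subtree of the ternary tree. A parity argument forces every branch to reach the last level, and an analytic estimate allows only a few branches to arrive there.

### 4.1. Two lemmas on $\mathbb Z_3^n$

For $A\subseteq\mathbb Z_3^n$, put $K_A=|A|^{-1}\sum_{q\in A}\chi_q$, so that $K_A(0)=1$. Call $A$ a *graph over $b$ coordinates* if projection to the first $b$ coordinates maps it bijectively onto $\mathbb Z_3^b$. Let $w_{<j}$ denote $w$ with coordinates $j,\dots,n$ set to zero.

Let $M=3^b$ and $M'=3^{b'}$ be the least powers of 3 with
$$M\ge54n/\eta^2,\qquad M'\ge54n^2/\eta^2.$$
Since $\eta^{-2}\le e^{n/50}$, we have $b\le b'\le n/2$. Finally, put $\ell=\lfloor n/(100\lambda)\rfloor$. Then $\ell\ge1$ and $\ell\ge n/(200\lambda)$.

**Lemma 1.** *There are a graph $B$ over $b$ coordinates and graphs $A_1,\dots,A_n$ over $b'$ coordinates such that:*

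*(a) $|K_B(w)|\le\eta/2$ for all $w\ne0$;*

*(b) $\sum_{j:\,w_{<j}\ne0}|K_{A_j}(w_{<j})|\le\eta/2$ for all $w$;*

*(c) any $2\ell+1$ distinct elements of $B$ are linearly independent over $\mathbb Z_3$.*

Proof. Choose the remaining coordinates of all elements of all the graphs independently and uniformly. Consider one graph $A$ and a point $w\ne0$. If $w$ is supported on the base coordinates of $A$, then $K_A(w)=0$. Otherwise the terms of $K_A(w)$ are independent with mean zero.

Every complex number $\xi$ satisfies $|\xi|\le\sqrt2\max_{\theta^4=1}\mathrm{Re}(\theta\xi)$, and $\sqrt2/3<1/2$. For fixed $w\neq0$ and $\theta$, Hoeffding's inequality gives
$$\Pr[\mathrm{Re}(\theta K_B(w))>\eta/3]\le e^{-\eta^2M/18}\le e^{-3n}.$$
Thus (a) fails with probability at most $4\cdot3^ne^{-3n}$. Likewise, for fixed $w$ and fourth roots of unity $\theta_1,\dots,\theta_n$,
$$\Pr\Big[\sum_{j:\,w_{<j}\ne0}\mathrm{Re}(\theta_jK_{A_j}(w_{<j}))>\eta/3\Big]\le e^{-\eta^2M'/(18n)}\le e^{-3n}.$$
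Thus (b) fails with probability at most $12^ne^{-3n}$.

For (c), put $t=2\ell+1$, so that $n/(100\lambda)\le t\le3n/(100\lambda)$. We have $3eM/t=O(\lambda/\eta^2)\le\eta^{-3}$. The number of nontrivial linear combinations of at most $t$ elements is therefore at most
$$\binom Mt3^t\le(3eM/t)^t\le e^{9n/100}.$$
Each vanishes with probability at most $3^{-(n-b)}\le3^{-n/2}$. The three failure probabilities sum to less than 1. □

Fix these sets. By (a), the span of $B$ approximates the indicator of every point. The next lemma shows that any integer valued function it approximates has very small support. The blocking step in the proof follows Montgomery-Smith [14], and the last step is the Halász–Montgomery large values argument [13].

**Lemma 2.** *There is a number $s=O(\lambda)$ with the following property. If $U:\mathbb Z_3^n\to\mathbb Z$ and $\|U-u\|_\infty\le\eta$ for some $u$ in the span of $B$, then $U$ is nonzero at no more than $s$ points.*

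Proof. Write $u=\sum_{r=1}^Mc_r\chi_{q_r}$ with $|c_1|\ge|c_2|\ge\cdots$. For $1\le i\le\ell$, put
$$X_i=\mathrm{Im}\sum_{r\equiv i\ (\mathrm{mod}\ \ell)}c_r\chi_{q_r},\qquad\rho_i=\Big(\frac12\sum_{r\equiv i\ (\mathrm{mod}\ \ell)}|c_r|^2\Big)^{1/2}.$$
Since $U$ is real, $|\sum_iX_i|=|\mathrm{Im}\,u|\le\eta$ everywhere. Consider the nonnegative functions
$$P_\pm=\prod_{i:\,\rho_i>0}\frac{(1\pm X_i/\rho_i)^2}{2}.$$

Each monomial in $P_\pm$ or $P_\pm X_i$ involves at most $2\ell+1$ elements of $B$. By Lemma 1(c), their expectations may be computed as if all the $\chi_{q_r}$ were independent uniform cube roots of unity. In that model the $X_i$ are independent, with mean zero and variance $\rho_i^2$. Consequently $\mathbb EP_\pm=1$ and, when $\rho_i>0$,
$$\mathbb E[P_\pm X_i]=\pm\rho_i+\frac{\mathbb EX_i^3}{2\rho_i^2}.$$
It follows that $2\sum_i\rho_i=\mathbb E[(P_+-P_-)\,\mathrm{Im}\,u]\le2\eta$.

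Since $|c_i|\le\sqrt2\rho_i$ for $i\le\ell$, we get
$$\sum_{r\le\ell}|c_r|\le\sqrt2\,\eta.\tag{2}$$
Choose $i$ with $\rho_i\le\eta/\ell$. For $p\ge1$, each coefficient with $p\ell<r\le(p+1)\ell$ has modulus at most $|c_{(p-1)\ell+i}|$. Hence
$$\sum_{r>\ell}|c_r|^2\le2\ell\rho_i^2\le2\eta^2/\ell.\tag{3}$$

Let $T$ be the support of $U$, and let $v=\sum_{r>\ell}c_r\chi_{q_r}$. By (2), $|v|\ge1-\eta-\sqrt2\eta\ge1/2$ on $T$. For the matrix $\Phi=(\chi_q(w))_{w\in T,\,q\in B}$, the entries of $\Phi\Phi^*$ are $MK_B(w-w')$. Lemma 1(a) therefore gives $\|\Phi\|^2\le M(1+\eta|T|)$. Together with (3),
$$\frac{|T|}4\le\sum_{w\in T}|v(w)|^2\le M(1+\eta|T|)\frac{2\eta^2}{\ell}.$$
So $|T|\le R(1+\eta|T|)$, where $R=8M\eta^2/\ell=O(\lambda)$. For $\epsilon_0$ small we have $R\eta\le1/2$, and then $|T|\le2R$. □

### 4.2. The class and its members

Let $G_0=\mathbb Z_2^{n+1}\oplus\mathbb Z_3^n$. Write its elements as $(z,w)$ with $z\in\{\pm1\}^{n+1}$. With $e_j$ the $j$th unit vector, put
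$$B_j=\{q_{<j}+te_j:q\in A_j,\ t\in\{1,2\}\}\quad(1\le j\le n),\qquad B_{n+1}=B,$$
and
$$Q_0=\{1\}\cup\{z_j\chi_q(w):1\le j\le n+1,\ q\in B_j\}.$$
We represent a Boolean function $f$ by $F=2f-1$. Since $1\in Q_0$, the class $C_\epsilon^{G_0,Q_0,\infty}$ corresponds to the set $\mathcal F$ of all $\pm1$ valued functions within $\eta$ of the span of $Q_0$.

Define $\tau:\mathbb Z_3\to\{0,\pm1\}$ by $\tau(0)=0$, $\tau(1)=1$ and $\tau(2)=-1$. For $a\in\mathbb Z_3^n$ and $\sigma\in\{\pm1\}^{n+1}$, put
$$F_{a,\sigma}(z,w)=\begin{cases}\sigma_jz_j\,\tau(w_j-a_j)&\text{if }j\text{ is the first index with }w_j\ne a_j,\\ \sigma_{n+1}z_{n+1}&\text{if }w=a.\end{cases}$$

**Lemma 3.** *Every $F_{a,\sigma}$ belongs to $\mathcal F$.*

Proof. Since $\tau$ has mean zero, the function
$$\sum_{j=1}^n\sigma_jz_j\,K_{A_j}\big((w-a)_{<j}\big)\,\tau(w_j-a_j)+\sigma_{n+1}z_{n+1}K_B(w-a)$$
lies in the span of $Q_0$. The terms in which the kernel is evaluated at $0$ sum to $F_{a,\sigma}(z,w)$. By Lemma 1(a) and (b), the others have total modulus at most $\eta$. □

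**Lemma 4.** *Every nonconstant $F\in\mathcal F$ has the form $F(z,w)=\sum_{j=1}^{n+1}U_j(w)z_j$, where:*

*(a) each $U_j$ takes values in $\{0,\pm1\}$, and exactly one of them is nonzero at each $w$;*

*(b) for $j\le n$, the function $U_j$ depends only on $w_1,\dots,w_j$.*

*Call a prefix $p\in\mathbb Z_3^j$ open if $U_1,\dots,U_j$ all vanish on it. Then:*

*(c) there are at most $s$ open prefixes of each length $0\le j\le n$.*

Proof. Let $g=c+\sum_ju_j(w)z_j$ approximate $F$ within $\eta$, with $u_j$ in the span of $B_j$.

The integer $F(z,w)+F(-z,w)$ is always within $2\eta$ of $2c$, so it does not depend on $(z,w)$. If it were $\pm2$, then $F$ would be constant. Thus $F$ is odd in $z$.

Fix $w$. Every mixed second difference of $g$ in two distinct variables $z_i,z_j$ is zero. The same difference of $F$ is an integer of modulus at most $4\eta<1$, so it is zero too. Hence $F$ is affine in $z$ and, being odd, equals $\sum_jU_j(w)z_j$.

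Each $U_j(w)$ is half a difference of two values of $F$, and $u_j(w)$ is half the same difference for $g$. Therefore $U_j(w)\in\{0,\pm1\}$ and
$$\|U_j-u_j\|_\infty\le\eta.\tag{4}$$
Parseval's identity in $z$ gives $\sum_jU_j(w)^2=1$. This proves (a).

For $j\le n$, the function $u_j$ depends only on $w_1,\dots,w_j$, and its sum over $w_j\in\mathbb Z_3$ is zero. By (4), integrality and $3\eta<1$, both properties pass to $U_j$. In particular (b) holds.

Three numbers from $\{\pm1\}$ cannot sum to zero. So for each prefix of length $j-1$, the function $U_j$ vanishes on at least one of its three extensions. Every open prefix therefore extends to an open string of length $n$. By (a), these strings form the support of $U_{n+1}$, which has at most $s$ points by (4) and Lemma 2. Distinct prefixes of equal length have distinct extensions, which proves (c). □

We next complete $Q_0$ to a transversal without enlarging the class.

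**Lemma 5.** *There are a group $G_1=G_0\oplus\mathbb Z_6^E$, with $E$ a finite set, and a transversal $Q_1\subseteq\widehat{G_1}$ of size $\Theta(n^3/\epsilon^2)$, such that $C_\epsilon^{G_1,Q_1,\infty}$ consists exactly of the members of $C_\epsilon^{G_0,Q_0,\infty}$, extended to be independent of the new coordinates.*

Proof. Put $r=\lceil\log_2(n+2)\rceil$, and choose a linear map $\Lambda:\mathbb Z_2^{n+1}\to\mathbb Z_2^r$ sending the unit vectors to distinct nonzero vectors. Let $\Gamma=\mathbb Z_2^r\oplus\mathbb Z_3^{b'+1}$. Identify $z_j\chi_q$ with $(e_j,q)$, and define $\pi:\widehat{G_0}\to\Gamma$ by
$$\pi(\xi,q)=\Big(\Lambda\xi,\ q_1,\dots,q_{b'},\ \sum_iq_i\Big).$$

This map is injective on $Q_0$. Its first component separates the trivial character from the others and identifies $j$. If $j\le b'$ or $j=n+1$, the first $b'$ coordinates determine $q\in B_j$. If $b'<j\le n$, they determine $q_{<j}$, and the sum then determines $q_j$.

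Let $E=\Gamma\setminus\pi(Q_0)$ and $\zeta=e^{2\pi i/6}$. For each $\gamma\in E$, add a coordinate $y_\gamma\in\mathbb Z_6$, add the character $\zeta^{y_\gamma}$ to $Q_0$, and let $\pi$ send this character to $\gamma$. Since $6\Gamma=0$, this extends $\pi$ to a homomorphism. It maps the enlarged set $Q_1$ bijectively onto $\Gamma$. Thus $Q_1$ is a transversal of size $3\cdot2^rM'=\Theta(n^3/\epsilon^2)$.

Let $f\in C_\epsilon^{G_1,Q_1,\infty}$, and fix all coordinates except $y=y_\gamma$. The restriction of $f$ is within $\epsilon$ of some $\alpha+\beta\zeta^y$. Its Fourier coefficient at $\zeta^{-y}$ therefore has modulus at most $\epsilon$. Because $f$ is real, so does its coefficient at $\zeta^y$, and hence $|\beta|\le2\epsilon$. The restriction is then within $3\epsilon<1/2$ of $\alpha$, so it is constant.

Thus $f$ does not depend on the new coordinates. Averaging its approximant over them gives an approximant in the span of $Q_0$. The reverse inclusion follows from $Q_0\subseteq Q_1$. □

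### 4.3. The separation

A learner is *nonadaptive* if it chooses all its queries before seeing any answer. A learner that receives uniformly random examples is a randomized nonadaptive learner.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $n\ge100\ln(1/\epsilon)$ be an integer, and let $k\ge1$ be a power of 2. There are a group $G$ of exponent 6 and a transversal $Q\subseteq\widehat G$, with $|Q|=\Theta(kn^3/\epsilon^2)$, such that $C=C_\epsilon^{G,Q,\infty}$ satisfies:*

*(i) A deterministic learner identifies every member of $C$ with $O(kn\log n\log(1/\epsilon))$ adaptive membership queries, in time polynomial in $|Q|$.*

*(ii) For $0\le j\le n$, every nonadaptive learner, possibly randomized, that asks at most $k3^j/2$ queries has expected error at least $3^{-j}/4$ on some member of $C$.*

*(iii) For $0\le\delta<1/4$, every uniform training set for $C$ with error $\delta$ has more than $k\min\{3^n/2,\ 1/(24\delta)\}$ points, where $1/0=\infty$.*

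Proof. Let $H$ be an elementary 2-group of order $k$, and put $G=G_1\oplus H$ and $Q=Q_1\times\widehat H$. By Proposition 1 and Lemma 5, $Q$ is a transversal, and the members of $C$ correspond to arbitrary $k$-tuples of rows from $\mathcal F$.

(i) We learn each row $F$ separately. By Lemma 4, $F$ is constant or odd in $z$, so two queries decide which. Suppose it is not constant.

For each $w$, the function $F(\cdot,w)$ is $\pm z_i$ for some $i$. A *probe* at $w$ finds the sign and the index using $O(\log n)$ queries fixed in advance. One query, at $z=(1,\dots,1)$, gives the sign. For each binary digit, a further query sets $z_{i'}=-1$ exactly when $i'$ has that digit equal to 1.

The empty prefix is open. Suppose the open prefixes of length $j-1$ are known. Probe each of their extensions to length $j$, padded with zeros.

- If the probe returns an index $i\le j$, then by Lemma 4(a) and (b), $F$ equals the same signed variable for all $w$ with that prefix.
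- Otherwise the prefix is open.

After stage $n$, every $w$ either has been probed or has a prefix on which $F$ is known. By Lemma 4(c), at most $3sn$ probes are used. The list of prefixes and signed variables represents $F$ exactly.

(ii) Choose the rows independently as follows. Pick $a\in\mathbb Z_3^n$ and a sign $\kappa$ uniformly. Use $F_{a,\sigma}$ with $\sigma_i=1$ for $i\le j$ and $\sigma_i=\kappa$ for $i>j$.

The *cell* of the row is the set of points with $(w_1,\dots,w_j)=(a_1,\dots,a_j)$. It occupies a $3^{-j}$ fraction of the row. Changing $\kappa$ negates the row on its cell and changes nothing elsewhere.

Fix the learner's random choices. Each query lies in the cell of its row with probability $3^{-j}$. So, in expectation, at least $k/2$ rows have an unqueried cell. In such a row the answers do not depend on $\kappa$, and the hypothesis errs on half of the cell in expectation. The expected error is thus at least $3^{-j}/4$. Averaging over the learner's choices, some fixed target attains this bound.

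(iii) Apply (ii) with the largest $j\le n$ for which $3^{-j}/4>\delta$. Either $j=n$ or $3^j\ge1/(12\delta)$. □

In the two corollaries, $c_0$ is a sufficiently large absolute constant.

**Corollary 1.** *Let $0<\epsilon\le\epsilon_0$ and $m\epsilon^2\ge c_0\log^3(1/\epsilon)$. There is a transversal $Q$ with $|Q|\le m$ whose class is exactly learnable with $O((m\epsilon^2)^{1/3}\log m\log(1/\epsilon))$ adaptive queries, while every exact uniform training set has size $2^{\Omega((m\epsilon^2)^{1/3})}$.*

Proof. Apply Theorem 4 with $k=1$ and $n=\lfloor c(m\epsilon^2)^{1/3}\rfloor$, for a small absolute constant $c>0$. □

**Corollary 2.** *Let $0<\epsilon\le\epsilon_0$, $0<\delta\le\epsilon^2$ and $m\epsilon^2\ge c_0\log^3(1/\delta)$. There is a transversal $Q$ with $|Q|\le m$ whose class is exactly learnable with $O(m)$ adaptive queries, while every uniform training set with error $\delta$ has size*
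$$\Omega\Big(\frac{m\epsilon^2}{\delta\log^3(1/\delta)}\Big).$$
*In this range, Theorem 3(ii) is optimal up to a factor $O(\log^4(1/\delta))$.*

Proof. Take $n=\lceil100\ln(1/\delta)\rceil$, and let $k$ be the largest power of 2 that gives $|Q|\le m$. Then $k=\Theta(m\epsilon^2/n^3)$ and $3^n\ge1/\delta$, so Theorem 4 applies. The last assertion uses $m\le m\epsilon^2/\delta$. □

## 5. Related Topics

### 5.1. Rounds of queries

A learner uses $r$ *rounds* if it submits its queries in $r$ batches, each depending only on the answers to earlier batches. An exact uniform training set corresponds to $r=1$. No constant number of rounds removes the exponential cost.

**Theorem 5.** *Let $C$ be the class of Theorem 4 with $k=1$, and let $1\le r\le n$. Every deterministic exact learner for $C$ with $r$ rounds needs at least $3^{\lfloor n/r\rfloor}$ queries in the worst case. There is one that uses $O(r\,3^{\lceil n/r\rceil}\log n\log(1/\epsilon))$ queries.*

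Proof. For the upper bound, run the learner of Theorem 4(i), but extend the open prefixes by up to $\lceil n/r\rceil$ symbols at a time. Each round uses at most $s3^{\lceil n/r\rceil}$ probes. The test for a constant function is included in the first round.

For the lower bound, put $d=\lfloor n/r\rfloor$, and suppose that every batch has fewer than $3^d$ queries. An adversary maintains a prefix, initially empty, with which no queried $w$ begins. Given a new batch, it extends the prefix by $d$ symbols so as to keep this property. It answers according to $F_{a,(1,\dots,1)}$, where $a$ is any string with that prefix. The answers do not depend on the choice of $a$. After $r$ rounds, fix such an $a$. Both values of $\sigma_{n+1}$ are consistent with all the answers. □

### 5.2. Deterministic and randomized learners

For fixed $\epsilon$, a different construction comes closer to the bound $O(m/\delta)$ of Theorem 3(iii). It combines the box argument of Erdős [7], the Chebyshev approximation of AND [16], and random sampling of characters [4]. The randomized learner is a form of the halving algorithm [12] in which membership queries reduce the number of mistakes, as in [5].

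**Theorem 6.** *Fix $0<\epsilon<1/2$, and let $\delta>0$ be sufficiently small. Implied constants may depend on $\epsilon$.*

*(i) For every $m\ge\log^2(1/\delta)$ there are a cube $G=\mathbb Z_2^N$ and a set $Q$ of at most $m$ characters such that every deterministic learner for $C_\epsilon^{G,Q,\infty}$ with error $\delta$, adaptive or not, needs at least $(m/\delta)\,2^{-O(\sqrt{\log\log(1/\delta)})}$ queries.*

*(ii) For every $G$ and every $Q$ with $|Q|\le m$, a randomized adaptive learner for $C_\epsilon^{G,Q,\infty}$ achieves expected error at most $\delta$ with $O(m/(\delta\log(1/\delta)))$ queries.*

Proof. (i) Let $d$ be the largest integer with $2^d<1/(4\delta)$, and let $j$ be the largest integer with $j2^{j+1}\le d$. Then $j\ge2$, $d=O(j2^j)$ and $j=\Theta(\log\log(1/\delta))$.

Let $W=X_1\oplus\cdots\oplus X_j$, where the $X_i$ are vector spaces over $\mathbb Z_2$ whose dimensions are at least $2^{j+1}$ and sum to $d+j$. A *box* is a set $\prod_i\{a_i,b_i\}$ with $a_i\ne b_i$ in $X_i$. It has density $2^{-d}$.

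*Claim 1. Every subset of $W$ of density at least $1/2$ contains a box.*

Choose all $a_i,b_i$ independently and uniformly. By $j$ applications of Cauchy–Schwarz, one for each coordinate, all $2^j$ corners lie in the subset with probability at least $2^{-2^j}$. The probability that $a_i=b_i$ for some $i$ is at most $j2^{-2^{j+1}}$, which is smaller. This proves the claim.

*Claim 2. For some $M\le2^{j+O(\sqrt j)}$, there is a set $Q_*$ of at most $M$ characters of $W$ whose span approximates the indicator of every box within $\epsilon$.*

Given a box, let $t(w)$ be the fraction of indices $i$ with $w_i\in\{a_i,b_i\}$. Then $t=1$ on the box and $0\le t\le1-1/j$ elsewhere. Moreover $|\hat t|\le2\mu$ pointwise, where $\mu$ is the average of the uniform distributions on $\widehat{X_1},\dots,\widehat{X_j}$.

Let $T_D$ be the Chebyshev polynomial of degree $D$, and put
$$p(x)=\frac{T_D(jx/(j-1))}{T_D(j/(j-1))}=\sum_rp_rx^r.$$
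We have $|T_D|\le1$ on $[0,1]$, and $T_D(1+\gamma)\ge\frac12(1+\sqrt{2\gamma})^D$ for $\gamma>0$. So for some $D=O(\sqrt j)$, the function $g=p(t)$ is within $\epsilon/2$ of the indicator of the box.

The absolute values of the coefficients of $T_D$ sum to at most $3^D$. Hence $L=\sum_r2^r|p_r|\le12^D$. Since products become convolutions under the Fourier transform,
$$|\hat g|\le L\nu,\qquad\text{where }\nu=\frac1L\sum_r2^r|p_r|\,\mu^{*r}.$$
The probability distribution $\nu$ does not depend on the box.

Draw $q_1,\dots,q_M$ independently from $\nu$. At each point, the function
$$\frac1M\sum_{r=1}^M\frac{\hat g(q_r)}{\nu(q_r)}\chi_{q_r}$$
is an average of independent variables of modulus at most $L$ whose mean is the value of $g$. Apply Hoeffding's inequality to real and imaginary parts, with a union bound over the at most $|W|^3$ pairs consisting of a box and a point. For $M=O(L^2\log|W|)\le2^{j+O(\sqrt j)}$, some sample gives error at most $\epsilon/2$ for all pairs. This proves the claim.

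For small $\delta$ we have $M\le\log^2(1/\delta)\le m$. Let $k$ be the largest power of 2 with $kM\le m$, and let $H$ be an elementary 2-group of order $k$. Put $G=W\oplus H$ and $Q=Q_*\times\widehat H$.

Suppose a learner asks fewer than $k|W|/4$ queries on the zero function. At least $k/2$ rows receive at most $|W|/2$ queries, and by Claim 1 each of them contains an unqueried box. The indicator of the union of these boxes belongs to the class, by Claim 2 and Proposition 1. It produces the same answers as the zero function and has density at least $2^{-d}/2>2\delta$. The learner therefore fails on one of the two targets. The number of queries needed is at least
$$\frac{k2^{d+j}}4\ge\frac m{2M}\cdot\frac{2^j}{32\delta}\ge\frac m\delta\,2^{-O(\sqrt j)}.$$

(ii) Let $C$ be the class. By Theorem 3(iii), $\ln|C|=O(m)$, and we may assume $|C|>1$. Maintain the set $\mathcal V$ of members consistent with the answers so far. A stage has two steps.

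1. While some point has each of its two labels taken by at least a $\sqrt\delta$ fraction of $\mathcal V$, query that point.
2. Record the pointwise majority vote of $\mathcal V$, and query a uniformly random point.

Each query in step 1 multiplies $|\mathcal V|$ by at most $1-\sqrt\delta$, so there are $O(m/\sqrt\delta)$ such queries in total. Whenever the recorded hypothesis errs on the query in step 2, $|\mathcal V|$ is multiplied by at most $\sqrt\delta$. This happens at most $J=2\ln|C|/\ln(1/\delta)$ times.

Run $\lceil J/\delta\rceil$ stages, and output one of the recorded hypotheses uniformly at random. Its expected error equals the expected fraction of stages with a mistake, which is at most $\delta$. The total number of queries is $O(m/(\delta\log(1/\delta)))$. □

Remark. In the range of Theorem 6(i), the worst-case deterministic complexity thus exceeds the randomized one by a factor of at least $(\log(1/\delta))^{1-o(1)}$.

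## 6. Open Problems

(1) Does Corollary 1 hold on the Boolean cube? Lemma 4 uses the fact that 3 is odd, and Lemma 2 uses characters that are not real.

(2) For fixed $\epsilon$, can the exponent $1/3$ in Corollary 1 be increased while keeping the number of adaptive queries polynomial? The class always has an exact uniform training set of size $2^{O(|Q|)}$, by the bound on $|C|$ in Theorem 3(iii).

(3) Can the factor $2^{-O(\sqrt{\log\log(1/\delta)})}$ in Theorem 6(i) be removed for every fixed $\epsilon>0$?
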